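# A Direct Proof of Exactness for Mixed Integer Linear Programming Formulations of Robust Surgery Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bansal, Richard, Berg, and Huang showed that the two-stage robust surgery scheduling problem (*2SRSSP*), in which at most $\tau$ surgeries overrun by given nonnegative amounts, has exact monolithic Mixed Integer Linear Programming (MILP) formulations. Their proof passes through a longest path problem, a network flow model, and two applications of strong duality. We prove the same theorem, for the same formulations and under the same assumptions, by comparing the constraints directly with the scenarios. One direction is a telescoping sum. The other is a single inequality, obtained from the union of two scenarios. The only further ingredient is a classical formula for the sum of the $k$ largest entries of a vector, which we verify directly. The proof needs no graph, total unimodularity, duality theorem, or dynamic programming recursion.

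## 1 Introduction

A hospital must decide how many operating rooms (ORs) to open, and which surgeries to place in each, before it knows how long the surgeries will last. The two-stage robust surgery scheduling problem (*2SRSSP*) charges such a plan for the ORs it opens and for the largest total overtime that a limited number of overrunning surgeries can cause.

This worst case is the maximum of a convex function, so it is not obvious how to express it with few linear constraints. The main theorem of Bansal et al. (2025), contained in their Propositions 3–5, states that three single-level models do express it exactly. Two of these models are Mixed Integer Linear Programs (MILPs), one of which has polynomial size. This paper gives a short, self-contained proof of that theorem.

### 1.1 Problem statement

We follow the notation of Bansal et al. (2025) and write (B6), for example, for their equation (6). The surgeries are $N=\{1,\dots,n\}$ and the ORs are $M=\{1,\dots,m\}$. Surgery $i$ lasts $d_i^l$, or $d_i^l+d_i^\circ$ if it overruns. An open OR costs $c^f$ and has capacity $U$, and a unit of overtime costs $c^\circ$. Throughout, as in their paper, $d_i^\circ\ge 0$ for all $i$ and the *budget of uncertainty* $\tau$ is a nonnegative integer. Let $L=\{0,\dots,\tau\}$.

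Setting $x_j=1$ opens OR $j$, and setting $y_{i,j}=1$ places surgery $i$ in it. Let $X$ be the set of binary vectors $(\mathbf x,\mathbf y)$ with $\sum_{j\in M}y_{i,j}=1$ and $y_{i,j}\le x_j$ for all $i$ and $j$. Further linear constraints on $(\mathbf x,\mathbf y)$, such as the symmetry-breaking constraints (B1e)–(B1g), may be included in $X$ and play no role below.

For $j\in M$ and a set $S\subseteq N$ of overrunning surgeries, called a *scenario*, define

$$
a_j=\sum_{i\in N}d_i^l y_{i,j}-Ux_j,\qquad w_j(S)=\sum_{i\in S}d_i^\circ y_{i,j},\qquad o_j(S)=\big(a_j+w_j(S)\big)^+,
$$

where $t^+=\max\{t,0\}$. Thus $o_j(S)$ is the overtime of OR $j$, and the worst-case total overtime is

$$
F(\mathbf x,\mathbf y)=\max_{S\subseteq N:\,|S|\le\tau}\ \sum_{j\in M}o_j(S). \tag{1}
$$

Problem *2SRSSP* is

$$
\min\Big\{\sum_{j\in M}c^f x_j+c^\circ\beta \;\Big|\; (\mathbf x,\mathbf y)\in X,\ \beta\ge F(\mathbf x,\mathbf y)\Big\}. \tag{2}
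$$

We call a model with this objective *exact* if the projection of its feasible set onto $(\beta,\mathbf x,\mathbf y)$ is the feasible set of (2). An exact model has the same optimal value and the same optimal plans as *2SRSSP*.

### 1.2 Literature review

Denton et al. (2010) introduced the problem together with a compact formulation, which is conservative in general (Ardestani-Jaafari and Delage 2021). Neyshabouri and Berg (2017) and Bansal et al. (2021) developed exact methods that generate scenarios iteratively. Goldberg et al. (2025) study a variant in which the budget limits the total length of the overruns instead of their number.

The formulations treated here are due to Bansal et al. (2025), whose proof of exactness is the only earlier one known to us. It establishes three equalities in turn. First, $F(\mathbf x,\mathbf y)$ equals the length of a longest path in a layered digraph, which is shown by normalizing paths and scenarios and converting each into the other. Second, this length equals the value of a flow linear program (LP), by total unimodularity. Third, that LP has the same value as its dual. Total unimodularity and strong duality are then used again for the arc lengths.

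Variables indexed by a stage and by the budget spent so far are well established in robust optimization. Agra et al. (2016) solve adversarial problems by dynamic programming. Bold and Goerigk (2021) and Goerigk et al. (2022) obtain compact models by dualizing longest path problems. Closest in spirit to this paper, Munari et al. (2019) avoid dualization in robust vehicle routing by writing a recursion into the model. Applied to *2SRSSP*, that approach would remove the flow LP. One would still show that the recursion computes $F$, which is the first equality above, and then compare the recursion with its inequality form. Our proof dispenses with this intermediate problem.

### 1.3 Contributions

This paper makes two contributions.

1. We prove the exactness of the three models of Bansal et al. (2025) by one elementary argument. Its key step is inequality (8), which verifies an explicit solution directly and makes separate proofs of the three equalities above unnecessary.
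2. We deduce their longest path and flow descriptions of $F$, and the exactness of their strengthened models.

The models and the statements about them are theirs. The counters $k_j$ used below, and the idea of combining overruns from different ORs, appear in the proof of their Proposition 1. The values (7) are the usual value function of dynamic programming, and the telescoping sum is the usual argument for weak duality. Lemma 1 is classical (Bertsimas and Sim 2003, Ogryczak and Tamir 2003). Our contribution is the shorter route to the theorem.

Sections 2 and 3 contain the whole proof. Section 4 derives the consequences, and Section 5 concludes.

## 2 A system of inequalities for the *second-stage* problem

Fix $(\mathbf x,\mathbf y)\in X$. With the conventions $\pi_{0,0}=0$ and $z_{j,0}=0$, all three models contain the constraints

$$
\begin{aligned}
\pi_{j,k}-\pi_{j-1,k}&\ge 0, && \text{(3a)}\\
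\pi_{j,l}-\pi_{j-1,k}&\ge a_j+z_{j,l-k}, && \text{(3b)}\\
\beta\ge\pi_{m+1,\tau}&\ge\pi_{m,l}. && \text{(3c)}
\end{aligned}
$$

The indices range over $j\in M$ and $k,l\in L$ with $k\le l$, except that $k=0$ when $j=1$. The term $z_{j,k}$ stands for the largest delay that $k$ overruns can cause in OR $j$, namely

$$
\mu_k[\mathbf y_j]=\max_{T\subseteq N:\,|T|\le k}w_j(T). \tag{4}
$$

We first show that (3) never underestimates the worst-case overtime.

**Proposition 1.** *Suppose that $(\beta,\boldsymbol\pi,\mathbf z)$ satisfies (3) and*

$$
z_{j,|T|}\ge w_j(T)\qquad\forall j\in M,\ \forall T\subseteq N:\ |T|\le\tau. \tag{5}
$$

*Then $\beta\ge F(\mathbf x,\mathbf y)$.*

*Proof.* Let $S$ attain the maximum in (1). Put $T_j=\{i\in S: y_{i,j}=1\}$ if $o_j(S)>0$, and $T_j=\emptyset$ otherwise. These are disjoint subsets of $S$, so $k_0=0$ and $k_j=|T_1|+\dots+|T_j|$ belong to $L$. For every $j\in M$,

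$$
\pi_{j,k_j}-\pi_{j-1,k_{j-1}}\ge o_j(S). \tag{6}
$$

If $o_j(S)=0$, this is (3a). Otherwise it follows from (3b), since $a_j+z_{j,|T_j|}\ge a_j+w_j(T_j)=o_j(S)$. Summing (6) over $j$ and applying (3c) gives $\beta\ge\pi_{m,k_m}\ge F(\mathbf x,\mathbf y)$. □

For the converse, we write down a solution.

**Proposition 2.** *Suppose that $\beta\ge F(\mathbf x,\mathbf y)$. Then (3) is satisfied by $z_{j,k}=\mu_k[\mathbf y_j]$, $\pi_{m+1,\tau}=F(\mathbf x,\mathbf y)$, and*

$$
\pi_{j,k}=\max_{S\subseteq N:\,|S|\le k}\ \sum_{h=1}^{j}o_h(S)\qquad (j\le m). \tag{7}
$$

*Proof.* The conventions and (3c) hold by definition. Let $S$ attain $\pi_{j-1,k}$ in (7), and let $T$ attain $\mu_{l-k}[\mathbf y_j]$ in (4). Then $|S\cup T|\le l$. Since all $d_i^\circ\ge0$, enlarging a scenario never reduces the overtime of an OR. Hence

$$
\pi_{j,l}\ \ge\ \sum_{h=1}^{j}o_h(S\cup T)\ \ge\ \sum_{h=1}^{j-1}o_h(S)+o_j(T)\ =\ \pi_{j-1,k}+\big(a_j+z_{j,l-k}\big)^+. \tag{8}
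$$

This implies (3b) and, for $l=k$, also (3a). □

## 3 MILP formulations for *2SRSSP*

Each of the three models minimizes $\sum_{j\in M}c^fx_j+c^\circ\beta$ subject to $(\mathbf x,\mathbf y)\in X$, $\beta\ge0$, constraints (3), and one of the following conditions, imposed for all $j\in M$ and $k\in L\setminus\{0\}$:

$$
\begin{aligned}
(\mu\texttt{F})\quad & z_{j,k}=\mu_k[\mathbf y_j]; && \text{(9a)}\\[2pt]
(\texttt{vF})\quad & z_{j,k}=k\rho_{j,k}+\sum_{i\in N}\sigma_{j,k,i},\quad \rho_{j,k}+\sigma_{j,k,i}\ge d_i^\circ y_{i,j},\quad \rho_{j,k},\sigma_{j,k,i}\ge0\quad\forall i\in N; && \text{(9b)}\\
(\texttt{zF})\quad & z_{j,k}\ge0,\quad z_{j,k}\ge w_j(T)\quad\forall T\subseteq N:\ |T|=k. && \text{(9c)}
\end{aligned}
$$

After $\mathbf z$ is substituted out of the first two, these are precisely the models (B6), (B9), and (B10). Models `vF` and `zF` are MILPs, and the size of `vF` is polynomial in $m$, $n$, and $\tau$.

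The next lemma handles (9b). It also confirms that (4) agrees with the LP (B3) by which Bansal et al. (2025) define $\mu_k$.

**Lemma 1.** *Let $b_1,\dots,b_n\ge0$ and let $k\ge0$ be an integer. Then*

$$
\max\Big\{\sum_i b_i\chi_i \;\Big|\; \boldsymbol\chi\in[0,1]^n,\ \sum_i\chi_i\le k\Big\}
=\min\Big\{k\rho+\sum_i\sigma_i \;\Big|\; \rho,\sigma_i\ge0,\ \rho+\sigma_i\ge b_i\ \ \forall i\Big\},
$$

*and the maximum is attained by a binary vector.*

*Proof.* Any feasible $\boldsymbol\chi$ and $(\rho,\boldsymbol\sigma)$ satisfy

$$\sum_i b_i\chi_i\le\sum_i(\rho+\sigma_i)\chi_i\le k\rho+\sum_i\sigma_i.$$

Let $T$ index the $\min\{k,n\}$ largest $b_i$, with ties broken arbitrarily. Let $\rho$ be the largest $b_i$ outside $T$, or $0$ if $T=N$, and put $\sigma_i=(b_i-\rho)^+$. Then $k\rho=|T|\rho$ and $\sum_i\sigma_i=\sum_{i\in T}(b_i-\rho)$. So equality holds when $\boldsymbol\chi$ is the indicator vector of $T$. □

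**Proposition 3 (main theorem of Bansal et al. 2025).** *For nonnegative deviations $d_i^\circ$ and any integer budget $\tau\ge0$, the models* $\mu\texttt{F}$, `vF`, *and* `zF` *are exact formulations of 2SRSSP.*

*Proof.* Fix $(\mathbf x,\mathbf y)\in X$. Each of (9a)–(9c) implies (5), and each can be satisfied with $z_{j,k}=\mu_k[\mathbf y_j]$ for all $j$ and $k$. For (9a) and (9c), this is immediate from (4). For (9b), it is Lemma 1 with $b_i=d_i^\circ y_{i,j}$.

By Proposition 1, every feasible solution therefore has $\beta\ge F(\mathbf x,\mathbf y)$. Conversely, any $\beta\ge F(\mathbf x,\mathbf y)$ is nonnegative and extends to a feasible solution by Proposition 2. □

## 4 Consequences for the other formulations

The proof of the main theorem is complete and does not depend on this section.

### 4.1 The longest path formulation

The digraph of Bansal et al. (2025) has source $(0,0)$, sink $(m+1,\tau)$, and inner nodes $M\times L$. For each triple $(j,k,l)$ in (3b), it has an arc from $(j-1,k)$ to $(j,l)$. The length of this arc is $a_j+\mu_{l-k}[\mathbf y_j]$ if $l>k$, and $a_j^+$ if $l=k$. An arc of length zero joins each node $(m,l)$ to the sink. Their Propositions 1 and 2 can now be recovered together.

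**Corollary 1.** *For $(\mathbf x,\mathbf y)\in X$, the maximum length of a source–sink path and the maximum total length of a nonnegative unit source–sink flow both equal $F(\mathbf x,\mathbf y)$.*

*Proof.* For the vector $\boldsymbol\pi$ of Proposition 2, the length of each arc is at most the increase of $\boldsymbol\pi$ along it. By flow conservation, every unit flow, and in particular every path, has length at most $\pi_{m+1,\tau}-\pi_{0,0}=F(\mathbf x,\mathbf y)$. The path through the nodes $(j,k_j)$ in the proof of Proposition 1 attains this bound, because its $j$th arc has length at least $o_j(S)$. □

### 4.2 The strengthened formulations

Bansal et al. (2025) strengthen their models in three ways. To describe them, let $g_k(A)$ be the sum of the $\min\{k,|A|\}$ largest deviations $d_i^\circ$ with $i\in A$.

- Model `zF+L` replaces the subset inequalities in (9c) with those describing the extension of $g_k$ due to Lovász (1983). For every ordering of $N$, with $P_i$ the set of predecessors of $i$, it requires
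$$
z_{j,k}\ge\sum_{i\in N}\big(g_k(P_i\cup\{i\})-g_k(P_i)\big)y_{i,j}. \tag{10}
$$
- The constraints `z-ineq` require $k\mapsto z_{j,k}$ to be nondecreasing and concave on $L$.
- The constraints `ccg-ineq` require $u_j^S\ge0$, $u_j^S\ge a_j+w_j(S)$, and $\beta\ge\sum_{j\in M}u_j^S$, where the $u_j^S$ are new variables and $S$ ranges over any chosen family of scenarios with $|S|\le\tau$.

**Corollary 2.** *Under the assumptions of Proposition 3,* `zF+L` *is exact. Exactness is preserved when* `z-ineq` *is added to* `zF` *or* `zF+L`*, and when* `ccg-ineq` *is added to any of the models.*

*Proof.* We use the standard level-set identity

$$
g_k(A)=\int_0^\infty\min\{k,n_A(t)\}\,dt,\qquad n_A(t)=|\{i\in A: d_i^\circ>t\}|. \tag{11}
$$

It holds because the integrand counts the terms of the sum $g_k(A)$ that exceed $t$. By (11), adding $i\notin A$ to $A$ raises $g_k$ by the measure of $\{t\in[0,d_i^\circ): n_A(t)<k\}$. This increment cannot increase when $A$ grows, that is, $g_k$ is submodular.

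Now fix $(\mathbf x,\mathbf y)\in X$ and let $A=\{i: y_{i,j}=1\}$. By submodularity, the right-hand side of (10) is at most

$$
\sum_{i\in A}\Big(g_k\big((P_i\cap A)\cup\{i\}\big)-g_k(P_i\cap A)\Big)=g_k(A)=\mu_k[\mathbf y_j],
$$

with equality when the ordering lists $A$ first. Thus the inequalities (10) together say that $z_{j,k}\ge\mu_k[\mathbf y_j]$, and the proof of Proposition 3 applies to `zF+L`.

It remains to check that the solution in Proposition 2 satisfies the added constraints. It satisfies `z-ineq` because the integrand in (11) is nondecreasing and concave in $k$. It satisfies `ccg-ineq` with $u_j^S=o_j(S)$. □

## 5 Conclusion

The exactness of the formulations of Bansal et al. (2025) rests on two properties of *2SRSSP*. Each surgery belongs to one OR, so a scenario can be split among the ORs within the budget. Additional overruns never reduce overtime, so two scenarios can be merged without loss. Each property yields one direction of the theorem, and the longest path description follows as a consequence.
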